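\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\def\S{\mathbf{S}}
\def\Y{\mathbf{Y}}
\def\m{\mathbf{m}}
\def\vv{\mathbf{v}}
\def\one{\mathbf{1}}
\def\R{\mathbb{R}}
\def\ii{\mathrm{i}}
\def\HS{\mathrm{HS}}
\def\qed{\hspace*{\fill}$\Box$\medskip}

\title{\bf The Critical Number of Predictors for\\ the Backfitting Estimation of Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xia (2009, \textit{Bernoulli}) proved that Nadaraya--Watson backfitting with two predictors converges however the predictors depend on each other. He conjectured that weak conditions also suffice for more predictors and for local polynomial smoothing. We show that, when general dependence is allowed, the conjecture is true up to a critical number of predictors and false beyond it. Under mild conditions that do not require a joint density, backfitting with $d$ predictors converges for every design distribution if and only if the Fourier transform of the equivalent kernel takes its values in $[-\tan^2(\pi/2d),1]$. The critical number is 3 for the uniform kernel, 5 for the Epanechnikov kernel and 7 for the biweight kernel, and it is infinite for the triangular kernel. The result rests on a sharp form of the convergence theorem of Buja, Hastie and Tibshirani (1989, \textit{Ann. Statist.}) for each $d$. We also prove a converse of their theorem.
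\end{abstract}

\section{Introduction}

Backfitting is the standard way to fit the additive model
\begin{equation}\label{model}
Y=\alpha+m_1(X_1)+\cdots+m_d(X_d)+\varepsilon ,
\end{equation}
where $d\ge2$, $E(\varepsilon|X_1,\dots,X_d)=0$ and $E\{m_j(X_j)\}=0$. Buja, Hastie and Tibshirani (1989, BHT below) proved that it converges on every design if the smoother matrices are symmetric with eigenvalues in $[0,1]$; see also Ansley and Kohn (1994). For $d=2$, BHT could allow eigenvalues in $(-1,1]$. Kernel smoothers fall outside this theory on two counts: they are not symmetric, and for most kernels they have negative eigenvalues.

Work on kernel smoothers has therefore mostly restricted the design. Opsomer and Ruppert (1997) treated two predictors that are close to independent, and Opsomer (2000) treated general $d$ under a norm condition on the smoother matrices. Lee, Mammen and Park (2010) covered local constant smoothing with boundary-corrected kernels for a positive joint density satisfying smoothness conditions. They noted that local polynomials would need new theory. Mammen, Linton and Nielsen (1999) changed the estimator into a projection. In these settings, as in Breiman and Friedman (1985), the conditional expectation operators between predictors are compact. Rapidly oscillating functions of different predictors are then almost uncorrelated, which hides the negative eigenvalues.

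Xia (2009) is the exception. For $d=2$ and Nadaraya--Watson smoothing, he obtained convergence from the Perron--Frobenius theorem with conditions on the marginals only. He conjectured that convergence under weak conditions extends to general $d$ and to local polynomials.

We determine how far such a result extends. The answer is governed by the number
$$
\kappa_d=\tan^2\frac{\pi}{2d},
$$
which is exactly the amount of negative spectrum that backfitting with $d$ terms tolerates.

\section{Main results}

Let $\{(Y_i,X_{i1},\dots,X_{id}):i=1,\dots,n\}$ be a random sample from (\ref{model}). Write $\Y$ and $\m_j$ for the vectors with entries $Y_i$ and $m_j(X_{ij})$. Let $\S_j$ be the smoother matrix for the $j$th predictor, with $\S_j\one=\one$. Put $H=I-\one\one^\top/n$ and $\S_j^*=H\S_j=H\S_jH$. One cycle of the algorithm performs the updates
\begin{equation}\label{bf}
\hat\m_j:=\S_j^*\Big(\Y-\sum_{k\ne j}\hat\m_k\Big),\qquad j=1,\dots,d,
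\end{equation}
in turn, always with the latest values. We say that the algorithm \emph{converges} if it does so for all $\Y$ and all starting values.

For operators $B=(B_1,\dots,B_d)$ on a Hilbert space, let $T(B)$ be the linear map given by one cycle of (\ref{bf}) with $\Y=0$ and with $B_j$ in place of $\S_j^*$. We write $\rho$ for the spectral radius. If $\rho(T(\S^*))>1$, the iterates grow geometrically from almost every starting value.

The first result is deterministic and assumes nothing about the design.

\begin{Theorem}\label{t1}
(a) If $\S_1^*,\dots,\S_d^*$ are any symmetric matrices with eigenvalues in $(-\kappa_d,1]$, then the algorithm (\ref{bf}) converges.

(b) The interval cannot be enlarged. For each $\kappa\ge\kappa_d$ there are symmetric $2\times2$ matrices $B_j$, with eigenvalues $1$ and $-\kappa$, such that $T(B)$ has a real eigenvalue $\lambda\le-1$, and $\lambda<-1$ if $\kappa>\kappa_d$. If all $B_j$ equal a scalar $\mu>1$, then $\rho(T(B))>1$.
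\end{Theorem}

\begin{Remark}\rm
We have $\kappa_2=1$, $\kappa_3=1/3$ and $\kappa_d\sim\pi^2/(4d^2)$. The two conditions of BHT are thus the cases $d=2$ and $d=\infty$ of one law. For $d\ge3$ the number $\kappa_d$ solves $(1+\kappa)/(1-\kappa)=\sec(\pi/d)$. The same secant appears in the stability condition for cyclic feedback systems (see Sontag, 2006).
\end{Remark}

Next we consider local polynomial smoothing of degree $p\ge0$; the case $p=0$ is Nadaraya--Watson smoothing. Let the kernel $K$ be even, Lipschitz on $[-1,1]$, positive on $(-1,1)$ and zero outside $[-1,1]$. Put $\vv(u)=(1,u,\dots,u^p)^\top$ and $e_1=(1,0,\dots,0)^\top$. With $u_{il}=(X_{lj}-X_{ij})/h_j$, the entries of $\S_j$ are
$$
\S_j(i,l)=e_1^\top\Big\{\sum_{r=1}^nK(u_{ir})\vv(u_{ir})\vv(u_{ir})^\top\Big\}^{-1}\vv(u_{il})K(u_{il}).
$$
Under the conditions below, the inverses exist with probability tending to one. The equivalent kernel and its Fourier transform are
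$$
K_p(u)=e_1^\top\Big(\int K\vv\vv^\top\Big)^{-1}\vv(u)K(u),\qquad
\hat K_p(\omega)=\int K_p(u)\cos(\omega u)\,du .
$$
The function $K_p$ is even and has integral one, and $K_0=K_1=K/\int K$. We use the following conditions.

\begin{itemize}
\item[(C1)] Each $X_j$ takes values in $[0,1]$, where it has a continuous positive density $f_j$.
\item[(C2)] There is $\gamma>0$ such that $E\{\sum_jg_j(X_j)\}^2\ge\gamma\sum_jE\{g_j(X_j)^2\}$ for all square integrable $g_j(X_j)$ with mean zero.
\item[(C3)] For $j\ne k$, $\ \sup_x\Pr(X_j\notin[t,1-t],\ |X_k-x|\le t)=o(t)$ as $t\to0$.
\item[(C4)] $h_j\to0$, $\ nh_j/\log n\to\infty$, and the ratios $h_j/h_k$ are bounded.
\end{itemize}

\begin{Theorem}\label{t2}
(a) Suppose that
\begin{equation}\label{crit}
-\kappa_d\le\hat K_p(\omega)\le1\qquad\mbox{for all }\omega .
\end{equation}
Under (C1)--(C4) there are constants $C$ and $\theta<1$ such that, with probability tending to one, $\|T(\S^*)^s\|\le C\theta^s$ for all $s\ge0$. The algorithm then converges geometrically to its unique fixed point, at a rate that does not depend on $n$.

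(b) Suppose that (\ref{crit}) fails. Then there are $\eta>0$ and a density on $[0,1]^d$, bounded away from zero, with uniform marginals and satisfying (C1)--(C3), such that
$$
\Pr\{\rho(T(\S^*))>1+\eta\}\to1
$$
for every sequence of bandwidths $h_1=\cdots=h_d$ satisfying (C4). If $p=0$, then on this event the iterates started from zero are unbounded for almost every $\Y\in\R^n$.
\end{Theorem}

\begin{Remark}\rm
Condition (C2) is the quantitative form of identifiability, and (C3) concerns only the end points. If the bivariate densities are square integrable, (C3) follows from the Cauchy--Schwarz inequality. But neither a joint density nor compactness is required. For example, all $d$ predictors may equal one uniform variable on $[0.01,0.99]$ with probability $0.9$, and otherwise be independent with the density that makes the marginals uniform.
\end{Remark}

For $p\le1$ the upper bound in (\ref{crit}) is automatic, and Theorem \ref{t2} gives the following.

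\begin{Corollary}\label{c1}
Let $p=0$ or $1$, and let $\kappa=-\inf_\omega\hat K_p(\omega)\ge0$. The algorithm converges with probability tending to one for all designs and bandwidths satisfying (C1)--(C4) if and only if
$$
d\le\frac{\pi}{2\arctan\sqrt\kappa}.
$$
\end{Corollary}

The values for the usual kernels are as follows, with $\kappa$ rounded.
\begin{center}
\begin{tabular}{llcc}
\hline
kernel & $K(u)$ on $[-1,1]$ & $\kappa$ & largest $d$\\ \hline
uniform & $1$ & 0.217 & 3\\
tricube & $(1-|u|^3)^3$ & 0.088 & 5\\
Epanechnikov & $1-u^2$ & 0.086 & 5\\
biweight & $(1-u^2)^2$ & 0.041 & 7\\
triweight & $(1-u^2)^3$ & 0.022 & 10\\
triangular & $1-|u|$ & 0 & $\infty$\\ \hline
\end{tabular}
\end{center}

The fixed point itself behaves well on a wider range, since $\kappa_d\le1/(d-1)$. Write $\|x\|_n^2=n^{-1}\sum_ix_i^2$. Let $\tilde\m_j=\S_j(\Y-\alpha\one-\sum_{k\ne j}\m_k)$ be the estimator available when the other terms are known.

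\begin{Corollary}\label{c2}
Assume (C1)--(C4) and $-1/(d-1)\le\hat K_p\le1$. There is a constant $C$ such that, with probability tending to one, (\ref{bf}) has a unique fixed point and it satisfies
$$
\sum_j\|\hat\m_j-H\m_j\|_n\le C\sum_j\|\tilde\m_j-\m_j\|_n .
$$
If the derivatives $m_j^{(p+1)}$ and $E(\varepsilon^2|X_1,\dots,X_d)$ are bounded, then $\|\hat\m_j-\m_j\|_n=O_P\{h_1^{p+1}+(nh_1)^{-1/2}\}$.
\end{Corollary}

\begin{Remark}\rm
Existence of the estimator and convergence of the algorithm are therefore different questions. Take local linear smoothing with the Epanechnikov kernel, $6\le d\le12$, $h_j=n^{-1/5}$, and the design of Theorem \ref{t2}(b). The estimator exists and attains the univariate rate $n^{-2/5}$, but the algorithm diverges from it.
\end{Remark}

Finally, one may ask for a finite-sample condition on the marginals alone, as in Theorem 1 of Xia (2009), that works for all $d$. Such a condition cannot distinguish between designs whose predictors are rearrangements of the same $n$ values. The next result shows that it would have to imply the condition of BHT.

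\begin{Theorem}\label{t3}
Let $\S$ be any real $n\times n$ matrix with $\S\one=\one$ such that $1$ is not an eigenvalue of $\S^*=H\S$. The algorithm with $\S_j=\Pi_j\S\Pi_j^\top$ converges for all $d$ and all permutation matrices $\Pi_1,\dots,\Pi_d$ if and only if $\S^*$ is symmetric with eigenvalues in $[0,1]$.
\end{Theorem}

\begin{Remark}\rm
Let $\S$ be the Nadaraya--Watson matrix of four equally spaced points with spacing in $(h/2,h)$. Xia's spacing conditions hold, and by the Perron--Frobenius theorem $1$ is not an eigenvalue of $\S^*$. For a matrix $A$, consider $A_{12}+A_{24}+A_{41}-A_{21}-A_{42}-A_{14}$. This sum is the same for $\S^*$ as for $\S$, where it equals $\S(1,2)-\S(2,1)>0$. Hence $\S^*$ is not symmetric, and Xia's finite-sample theorem does not extend to all $d$ for any of our kernels.
\end{Remark}

These results describe what can be guaranteed without knowledge of the dependence. The density in Theorem \ref{t2}(b) is specially constructed and unbounded, so we do not claim that divergence is typical above the critical number. Designs that violate (C2) or (C3) are not covered by Theorem \ref{t2}(a).

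\section{Proofs}

The convergence results come from one inequality, Lemma \ref{l1}. For divergence we realize the matrices of Theorem \ref{t1}(b) by kernel smoothing along spirals on a sphere. Throughout, $C$ is a constant independent of $n$ that may change from line to line, $\top$ denotes the adjoint, and spaces are complexified when spectra are discussed.

Let $L$ and $U$ be the block matrices whose $(j,k)$ block is $B_j$ for $k<j$ and for $k>j$ respectively, and zero otherwise. Then $T(B)=-(I+L)^{-1}U$. Since $L^d=0$, this is a polynomial in the $B_j$. For $\lambda\ne0$ and any tuple of vectors $m=(m_1,\dots,m_d)$, define
\begin{equation}\label{y}
y_j=-\sum_{k<j}m_k-\lambda^{-1}\sum_{k>j}m_k .
\end{equation}
If $m_j$ is extended to all integers by $m_{j+d}=\lambda m_j$, then $y_j=-\sum_{r=1}^{d-1}m_{j-r}$. We have
\begin{equation}\label{eig}
\big[(I+L)\{\lambda-T(B)\}m\big]_j=\lambda(m_j-B_jy_j).
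\end{equation}
In particular, $T(B)m=\lambda m$ if and only if $m_j=B_jy_j$ for all $j$.

\begin{Lemma}\label{l1}
Let $|\lambda|=1$, let $m_1,\dots,m_d$ lie in a complex Hilbert space, and suppose that $\sum_j\langle y_j,m_j\rangle$ is real. Then, for $\kappa=\kappa_d$,
$$
Q:=\sum_{j=1}^d\big\{\|m_j\|^2-(1-\kappa)\,{\rm Re}\langle y_j,m_j\rangle-\kappa\|y_j\|^2\big\}\ge0 .
$$
If $\lambda=1$, this also holds for $\kappa=1/(d-1)$.
\end{Lemma}

\textbf{Proof}. Let $\lambda=1$. Then $m_j-y_j=\sum_km_k$, and so
$$
Q=\sum_j{\rm Re}\langle m_j-y_j,m_j+\kappa y_j\rangle=\{1-\kappa(d-1)\}\Big\|\sum_km_k\Big\|^2 .
$$
This settles the case, because convexity of the tangent gives $\kappa_d\le4/d^2\le1/(d-1)$.

Now let $\lambda=e^{\ii\varphi}$ with $0<\varphi<2\pi$. Put $\theta_k=(\varphi+2\pi k)/d$ for $k=0,\dots,d-1$. The vectors $d^{-1/2}(e^{\ii j\theta_k})_{j=1}^d$ form an orthonormal basis of $\mathbb C^d$, so we can write $m_j=d^{-1/2}\sum_ke^{\ii j\theta_k}\xi_k$. This formula respects the extension $m_{j+d}=\lambda m_j$. Hence $y_j$ has the same expansion with $\xi_k$ multiplied by
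$$
-\sum_{r=1}^{d-1}e^{-\ii r\theta_k}=1-\frac{1-e^{-\ii\varphi}}{1-e^{-\ii\theta_k}}=e^{-\ii\varphi/2}x_k,
\qquad x_k=\cos\frac\varphi2-\sin\frac\varphi2\,\cot\frac{\theta_k}2 .
$$
Thus $\sum_j\langle y_j,m_j\rangle=e^{-\ii\varphi/2}\sum_kx_k\|\xi_k\|^2$. This number is real and $e^{-\ii\varphi/2}$ is not, so it is zero.

The $x_k$ increase with $k$, from $x_0=-g(\varphi)$ to $x_{d-1}=g(2\pi-\varphi)$, where
$$
g(\varphi)=\frac{\sin a\varphi}{\sin b\varphi},\qquad a=\frac{d-1}{2d},\quad b=\frac1{2d}.
$$
As in the variance bound of Bhatia and Davis (2000), we sum the inequalities $(x_k-x_0)(x_{d-1}-x_k)\|\xi_k\|^2\ge0$. The linear terms cancel, and we obtain
$$
\sum_j\|y_j\|^2=\sum_kx_k^2\|\xi_k\|^2\le g(\varphi)g(2\pi-\varphi)\sum_j\|m_j\|^2 .
$$
Since $u/\sin u$ increases on $(0,\pi)$, we have $(\log g)''=b^2/\sin^2b\varphi-a^2/\sin^2a\varphi\le0$. Therefore $g(\varphi)g(2\pi-\varphi)\le g(\pi)^2=1/\kappa_d$, and $Q\ge0$. \qed

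\textbf{Proof of Theorem \ref{t1}}. (a) Write $B_j=\S_j^*$. Let $0\le t\le1$, and let $T(tB)m=\lambda m$ with $|\lambda|=1$ and $m\ne0$. Then $m_j=tB_jy_j$, so Lemma \ref{l1} applies. The $j$th term of $Q$ is
$$
\langle(tB_j-I)(tB_j+\kappa_dI)y_j,y_j\rangle\le0 .
$$
All terms must therefore vanish. Since $tB_j+\kappa_dI$ is positive definite, this gives $m_j=tB_jy_j=y_j$.

For $t<1$ it follows that $m=0$, so $T(tB)$ has no eigenvalue on the unit circle. As $T(0)=0$, continuity of the spectral radius gives $\rho(T(B))\le1$. For $t=1$, the equation $m_d=y_d$ says that $\sum_km_k=0$. For the first $j$ with $m_j\neq0$, the equation $m_j=y_j$ then says that $m_j=\lambda^{-1}m_j$. So the only possible eigenvalue of $T=T(B)$ on the unit circle is $1$, and $Tm=m$ implies $B_jm_j=m_j$ and $\sum_jm_j=0$.

Suppose next that one cycle, with any $\Y$, takes a real tuple $a$ to $a+m$, where $Tm=m$. With $r=\Y-\sum_ka_k$, the $j$th update reads $a_j+m_j=B_j(r+a_j-\sum_{k<j}m_k)$. Taking the inner product with $m_j$ gives
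$$
\|m_j\|^2+\sum_{k<j}\langle m_k,m_j\rangle=\langle r,m_j\rangle .
$$
Summing over $j$ yields $\frac12\sum_j\|m_j\|^2=0$, so $m=0$.

For $\Y=0$ this shows that the kernel and range of $I-T$ are complementary. Hence $T^s$ converges. For general $\Y$ the cycle is a map $a\mapsto Ta+c$. Write $c=m+(I-T)a$ with $Tm=m$. The cycle takes this $a$ to $a+m$, so $m=0$ and $a$ is a fixed point. The algorithm therefore converges.

(b) Let $R$ be the rotation of the plane by $\pi/d$. Let $D={\rm diag}(1,-\kappa)$ and $B_j=R^jDR^{-j}$. For $x\ge1$ and $\xi\in\R^2$, take $m_j=x^jR^j\xi$ and $\lambda=-x^d$. The equations $m_j=B_jy_j$ reduce to
$$
\Big(I+D\sum_{r=1}^{d-1}x^{-r}R^{-r}\Big)\xi=0 .
$$
The determinant of this system is $1+(1-\kappa)\,{\rm Re}\,w-\kappa|w|^2$, where $w=\sum_{r=1}^{d-1}x^{-r}e^{-\ii\pi r/d}$. At $x=1$ we have $w=-\ii\cot(\pi/2d)$, and the determinant is $1-\kappa/\kappa_d$. It tends to $1$ as $x\to\infty$. Hence it vanishes at some $x\ge1$, and $x>1$ if $\kappa>\kappa_d$.

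If all $B_j=\mu>1$, take $m_j=z^j$ and $\lambda=z^d$, where $z^{d-1}+\mu(z^{d-2}+\cdots+1)=0$. The product of the roots has modulus $\mu$, so some root has $|z|>1$. \qed

To prove Theorem \ref{t2} we pass from the sample to the population. Let $L_2$ be the space of square integrable functions of $(X_1,\dots,X_d)$, and let $E_j$ be conditional expectation given $X_j$. An operator on functions of $X_j$ is extended to $L_2$ by first applying $E_j$. With $u=(y-x)/h_j$, let $M_j$ be the integral operator with kernel
$$
M_j(x,y)=h_j^{-1}e_1^\top\Gamma_j(x)^{-1}\vv(u)K(u),\qquad
\Gamma_j(x)=h_j^{-1}\int_0^1K(u)\vv(u)\vv(u)^\top f_j(y)\,dy,
$$
with respect to $f_j(y)\,dy$. By (C1), $\Gamma_j(x)^{-1}$ is uniformly bounded. Hence
\begin{equation}\label{ker}
|M_j(x,y)|\le Ch_j^{-1}1(|x-y|\le h_j).
\end{equation}
We shall use Schur's test: if the absolute row and column integrals of a kernel are at most $a$, then the operator has norm at most $a$. In particular, $\|M_j\|\le C$. We write $H$ also for centring in $L_2$, and put $M_j^*=HM_jH$.

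\begin{Lemma}\label{l2}
Assume (C1) and (C4), and let $\delta>0$. With probability tending to one, there is a linear isometry $W$ from $(\R^n,\|\cdot\|_n)$ into $L_2$ such that $\|W\S_jW^\top-M_j\|\le\delta$ and $\|W\S_j^*W^\top-M_j^*\|\le\delta$ for all $j$.
\end{Lemma}

\textbf{Proof}. Fix a small $\tau>0$; constants $C$ do not depend on it. For each $j$, cut $[0,1]$ into equal cells of length between $\tau h_j/2$ and $\tau h_j$. Let $\mathcal V_j\subset L_2(f_j)$ be the corresponding step functions, and let $\mathcal V=\bigoplus_j\mathcal V_j$. For large $n$ we have $\dim\mathcal V\le n$. Define $J:\mathcal V\to L_2$ and $\hat J:\mathcal V\to\R^n$ by
$$
Jg=\sum_jg_j(X_j),\qquad(\hat Jg)_i=\sum_jg_j(X_{ij}).
$$
In the basis of normalized indicators of cells, $\hat J^\top\hat J$ is the average of $n$ independent positive semidefinite matrices of norm at most $C/(\tau h_1)$. Their common mean $J^\top J$ has norm at most $d$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives, for $0<a<1$,
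$$
\Pr(\|\hat J^\top\hat J-J^\top J\|>a)\le2n\exp(-a^2n\tau h_1/C)\to0 .
$$
The diagonal entries show that all cell counts are uniformly $1+o_P(1)$ times their means.

Take polar decompositions $J=W_0(J^\top J)^{1/2}$ and $\hat J=W_1(\hat J^\top\hat J)^{1/2}$, with $W_0$ and $W_1$ isometric on $\mathcal V$. Choose an isometry $W$ with $WW_1=W_0$. For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$. Therefore $\|W\hat J-J\|=o_P(1)$, and in particular $\|W\one-1\|=o_P(1)$.

Define $\hat\Gamma_j$ and $\hat M_j$ like $\Gamma_j$ and $M_j$, with the empirical distribution in place of $f_j(y)\,dy$. Then $\S_j(i,l)=n^{-1}\hat M_j(X_{ij},X_{lj})$. Let $\bar x$ be the midpoint of the cell containing $x$. Replacing $(x,y)$ by $(\bar x,\bar y)$ changes each entry of $h_j^{-1}K(u)\vv(u)\vv(u)^\top$ by at most
\begin{equation}\label{err}
Ch_j^{-1}\big\{\tau1(|x-y|\le2h_j)+1\big(\big||x-y|-h_j\big|\le\tau h_j\big)\big\}.
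\end{equation}
The row and column integrals of (\ref{err}) are at most $C\tau$ under $f_j$. With probability tending to one, the same holds under the empirical distribution. It follows that $\Gamma_j(x)$ and $\hat\Gamma_j(x)$ are uniformly within $C\tau$ of $\Gamma_j(\bar x)$. So $M_j(x,y)$ and $\hat M_j(x,y)$ differ from $M_j(\bar x,\bar y)$ by at most an expression of the form (\ref{err}).

Let $\bar M_j$ be the operator on $\mathcal V$ that has kernel $M_j(\bar x,\bar y)$ on $\mathcal V_j$ and vanishes on the other summands. Schur's test gives $\|M_j-J\bar M_jJ^\top\|\le C\tau$ and $\|\S_j-\hat J\bar M_j\hat J^\top\|\le C\tau$. Hence $\|W\S_jW^\top-M_j\|\le C\tau+o_P(1)$. The centred version follows from $\|W\one-1\|=o_P(1)$. Now take $\tau$ small. \qed

Note that $T(W\S W^\top)$ is unitarily equivalent to the direct sum of $T(\S)$ and a zero operator, and likewise for $t\S^*$.

\medskip
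\textbf{Proof of Theorem \ref{t2}(a)}. Put $\kappa=\kappa_d$. We first compare $M_j$ with the operator
$$
\tilde M_jg(x)=f_j(x)^{-1/2}\int_0^1h_j^{-1}K_p\{(y-x)/h_j\}f_j(y)^{1/2}g(y)\,dy .
$$
On $L_2(f_j)$ it is unitarily equivalent to the compression of a convolution to $[0,1]$. So it is self-adjoint, and by (\ref{crit}) its spectrum lies in $[-\kappa,1]$. Let $D_j$ be multiplication by $1(X_j\notin[2h_j,1-2h_j])$. Uniformly for $x\in[h_j,1-h_j]$, we have $\Gamma_j(x)=f_j(x)\int K\vv\vv^\top+o(1)$. Uniform continuity of $f_j$ and Schur's test give
\begin{equation}\label{int}
\|(M_j-\tilde M_j)(I-D_j)\|\to0 .
\end{equation}
By (\ref{ker}) and the Cauchy--Schwarz inequality, $|M_kg(x)|^2\le Ch_k^{-1}\int_{|y-x|\le h_k}|g|^2f_k$. So for $j\ne k$,
$$
\|D_jM_k\|^2\le Ch_k^{-1}\sup_y\Pr(X_j\notin[2h_j,1-2h_j],\ |X_k-y|\le h_k)\to0
$$
by (C3) and (C4). Since also $\|D_j1\|\to0$, we have
\begin{equation}\label{bdy}
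\|D_jM_k^*\|\to0\qquad(j\ne k).
\end{equation}

We claim that there is $c\in(0,1)$ such that, for all large $n$,
\begin{equation}\label{low}
\|\{\lambda-T(tM^*)\}m\|\ge c\|m\|\qquad\mbox{for all }|\lambda|=1,\ 0\le t\le1,\ m\in L_2^d .
\end{equation}
Suppose not. By (\ref{eig}), along a subsequence there are $\lambda$, $t$ and $m$, depending on $n$, with $\|m\|\to1$ and $m_j=tM_j^*y_j+o(1)$. After a change of size $o(1)$, we may assume that $m_j$ is a centred function of $X_j$. By (\ref{bdy}), $D_jm_k=o(1)$ for $k\ne j$, and so $D_jy_j=o(1)$. Then (\ref{int}) gives
$$
m_j=B_jy_j+o(1),\qquad B_j=tH\tilde M_jH .
$$
The operator $B_j$ is self-adjoint with spectrum in $[-\kappa,1]$, and $B_j=E_jB_jE_j$. Hence ${\rm Im}\langle y_j,m_j\rangle=o(1)$, and the $j$th term of $Q$ equals
$$
\langle(B_j-I)(B_j+\kappa I)E_jy_j,E_jy_j\rangle-\kappa\|y_j-E_jy_j\|^2+o(1).
$$
The first term here is nonpositive. Moreover, $y_j-E_jy_j$ is a sum of centred functions of single predictors. So (C2) gives $\|y_j-E_jy_j\|^2\ge\gamma\sum_{k\ne j}\|m_k\|^2$, and
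$$
Q\le-\kappa\gamma(d-1)+o(1).
$$
Both $Q$ and $\sum_j\langle y_j,m_j\rangle$ are continuous functions of $\lambda$ and the Gram matrix of $m_1,\dots,m_d$. Along a further subsequence these two arguments converge, and the limiting Gram matrix is that of $d$ vectors in $\mathbb C^d$. These vectors contradict Lemma \ref{l1}. This proves (\ref{low}).

By Lemma \ref{l2}, with probability tending to one, (\ref{low}) holds for the matrices $T(t\S^*)$ with $c/2$ in place of $c$. None of them then has an eigenvalue on the unit circle, so $\rho(T(\S^*))<1$ by continuity in $t$. Put $\theta=1-c/4$. The resolvent of $T(\S^*)$ exists and has norm at most $4/c$ for $\theta\le|\lambda|\le1$. Cauchy's formula on the circle $|\lambda|=\theta$ gives $\|T(\S^*)^s\|\le(4/c)\theta^s$. \qed

\textbf{Proof of Corollary \ref{c2}}. Repeat the proof of (\ref{low}) with $\lambda=t=1$ and $\kappa=1/(d-1)$. By Lemma \ref{l2}, with probability tending to one, the matrix $I+L+U=(I+L)(I-T)$ built from $\S^*$ has an inverse of bounded norm. The errors $\Delta_j=\hat\m_j-H\m_j$ satisfy
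$$
\Delta_j+\S_j^*\sum_{k\ne j}\Delta_k=H(\tilde\m_j-\m_j),
$$
which proves the first claim. The matrix $\S_j$ reproduces polynomials of degree $p$. By the proof of Lemma \ref{l2}, each of its rows has $O(nh_j)$ nonzero entries, each of size $O\{1/(nh_j)\}$. So $\tilde\m_j$ has conditional bias $O(h_j^{p+1})$ and variance $O\{1/(nh_j)\}$. Finally, $\|H\m_j-\m_j\|_n=O_P(n^{-1/2})$. \qed

For a nonnormal operator, an approximate eigenvalue need not be close to the spectrum. The next lemma, a standard use of perturbation determinants, deals with this. We write $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm.

\begin{Lemma}\label{l3}
For all $C_0,\eta>0$ there is $\delta>0$ with the following property. Let $T=T_1+F$ be a bounded operator on a Hilbert space, with $\|F\|_\HS\le C_0$ and $\|(z-T_1)^{-1}\|\le C_0$ for $|z|\ge1+\eta$. If $\|(\lambda-T)m\|\le\delta$ for some unit vector $m$ and some $|\lambda|\ge1+2\eta$, then $T$ has an eigenvalue of modulus greater than $1+\eta$.
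\end{Lemma}

\textbf{Proof}. The regularized determinant $\det_2(I-A)$ is analytic in the Hilbert--Schmidt operator $A$. It is bounded and Lipschitz on bounded sets, and it vanishes exactly when $1$ is an eigenvalue of $A$ (Simon, 2005, Chapter 9, in particular Theorem 9.2). Put $A(z)=(z-T_1)^{-1}F$ and $D(z)=\det_2\{I-A(z)\}$. Then $D$ is holomorphic on $|z|>1+\eta$, including infinity, with $D(\infty)=1$. Its zeros are eigenvalues of $T$.

We have $\|m-A(\lambda)m\|\le C_0\delta$. So a rank-one change of $A(\lambda)$, of norm at most $C_0\delta$, makes $1$ an eigenvalue. Hence $|D|\le C_1$ and $|D(\lambda)|\le C_1\delta$, where $C_1$ depends only on $C_0$. If $D$ has no zeros, then $\log(C_1/|D|)$ is a nonnegative harmonic function of $(1+\eta)/z$ in the unit disc. Harnack's inequality then gives $\log(1/\delta)\le(3+2/\eta)\log C_1$, which is false for small $\delta$. \qed

\textbf{Proof of Theorem \ref{t2}(b)}. Choose $\omega>0$ such that $\mu=\hat K_p(\omega)\notin[-\kappa_d,1]$. Define unit vectors in $\R^3$ by $a_j=(\cos(\pi j/d),\sin(\pi j/d),0)^\top$ if $\mu<-\kappa_d$, and by $a_j=(1,0,0)^\top$ if $\mu>1$. Put
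$$
B_j=a_ja_j^\top+\mu(I-a_ja_j^\top).
$$
On a common invariant subspace these matrices form one of the examples in Theorem \ref{t1}(b), so $\rho(T(B))>1$. Fix an integer $N\ge1$ and $\beta\in(0,1)$ such that this remains true when every $B_j$ is multiplied by $\beta N^2/(N+2)^2$.

\textit{Step 1: spirals.} Let $\sigma$ be the uniform distribution on the unit sphere of $\R^3$. Under $\sigma$, the height along any axis is uniform on $[-1,1]$ and independent of the longitude. Let $\mathcal P\subset L_2(\sigma)$ consist of the polynomials of degree at most $N$. Put $\chi(u)=(N+1)\{(1+u)/2\}^N$, and define a self-adjoint operator on $\mathcal P$ by
$$
\Lambda\phi(z)=\int\chi(z^\top z')\phi(z')\,\sigma(dz').
$$
It fixes constants and multiplies linear functions by $\frac12\int_{-1}^1u\chi(u)\,du=N/(N+2)$.

Let $N'=2N+1$ and $\Omega>0$. Write $x\in[0,1)$ as $x=(r+u)/N'$, with $r$ an integer and $0\le u<1$. Let $\zeta_j(x)$ be the point of the sphere with height $2u-1$ and longitude $(2\pi r+\Omega u)/N'$ relative to the axis $a_j$. At a fixed height, a polynomial $\phi$ of degree at most $2N$ is a trigonometric polynomial of degree at most $2N$ in the longitude. Its average over $N'$ equally spaced longitudes is therefore its mean. Hence
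$$
\int_0^1\phi(\zeta_j(x))\,dx=\int\phi\,d\sigma .
$$
It follows that $V_j\phi=\phi\circ\zeta_j$ defines an isometry from $\mathcal P$ into $L_2[0,1]$. It also follows that
$$
c(x_1,\dots,x_d)=\int\prod_{j=1}^d\chi(z^\top\zeta_j(x_j))\,\sigma(dz)
$$
is a probability density with uniform marginals. Its $(j,k)$ bivariate marginal is the kernel of the operator $V_j\Lambda^2V_k^\top$.

Extend functions by zero, and let $\mathcal C_b$ be convolution with $b^{-1}K_p(\cdot/b)$. On $\mathcal P$ define
$$
A_j(b)=\beta\Lambda V_j^\top\mathcal C_bV_j\Lambda .
$$
Take $b=\omega/\Omega$ and let $\Omega\to\infty$. Let $R_j(\vartheta)$ be the rotation about $a_j$ by the angle $\vartheta$. If $|u|\le1$ and $x$ is at distance more than $b$ from the multiples of $1/N'$, then $\zeta_j(x+bu)=R_j(\omega u)\zeta_j(x)+o(1)$ uniformly. The remaining $x$ have measure $O(b)$. So $V_j^\top\mathcal C_bV_j$ converges to the operator
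$$
\phi\mapsto\int K_p(u)\,\phi\circ R_j(\omega u)\,du .
$$
This operator preserves the linear functions. Since $K_p$ is even with integral one, it acts on them as $B_j$. Thus the limit of $A_j(b)$ acts on them as $\beta N^2(N+2)^{-2}B_j$.

We can therefore fix $\Omega$ so that $b_0=\omega/\Omega<1$ and $\rho(T(A(b_0)))>1$. With the curves now fixed, $A_j(b)$ is continuous in $b$. So there are $q\in(0,1)$ and $\eta>0$ with
\begin{equation}\label{gad}
\rho(T(A(b)))\ge1+2\eta\qquad\mbox{for }qb_0\le b\le b_0 .
\end{equation}

\textit{Step 2: the design.} Choose intervals $I_0,I_1,\dots$ of lengths $\ell_r=\ell_0q^r$, whose concentric triples are disjoint and lie in $[1/4,3/4]$. Let $c_r$ be the probability density obtained by mapping $c$ affinely onto $I_r^d$. Put $w(x)=1-\beta1(x\in\bigcup_rI_r)$ and $\bar w=\int_0^1w$. The design density is
$$
f(x_1,\dots,x_d)=\beta\sum_r\ell_rc_r(x_1,\dots,x_d)+\bar w^{1-d}\prod_jw(x_j).
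$$
Its marginals are uniform. We have $f\ge(1-\beta)^d$, which gives (C2). Also, $f$ is bounded outside $[1/4,3/4]^d$, which gives (C3).

Let $V_{jr}:\mathcal P\to L_2(I_r)$ be the isometry obtained by rescaling $V_j$. For $j\ne k$, the operator $E_j$ acts on functions of $X_k$ by
\begin{equation}\label{cond}
g\mapsto\beta\sum_rV_{jr}\Lambda^2V_{kr}^\top g+\bar w^{-1}\langle g,w\rangle w .
\end{equation}
Let $h<1/8$ be the common bandwidth. Since the marginals are uniform, $M_jg=\mathcal C_hg$ for functions $g$ of $X_j$ supported in $[1/4,3/4]$.

\textit{Step 3: an approximate eigenvector.} For small $h$, choose $r$ with $b=h/\ell_r\in[qb_0,b_0]$. By (\ref{gad}), $T(A(b))$ has an eigenvector $(\phi_j)$ with eigenvalue $\lambda$, where $1+2\eta\le|\lambda|\le C$. Form $(\psi_j)$ from $(\phi_j)$ as in (\ref{y}), so that $\phi_j=A_j(b)\psi_j$. Define a function of $X_j$ by
$$
m_j=\beta\,\mathcal C_hV_{jr}\Lambda\psi_j .
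$$
Then $\Lambda V_{jr}^\top m_j=\phi_j$, so $m\ne0$. The support of $m_j$ lies in the triple of $I_r$. Hence $V_{jr'}^\top m_j=0$ for $r'\ne r$, and $|\langle m_j,w\rangle|\le Ch^{1/2}\|m_j\|$. By (\ref{cond}),
$$
E_jy_j=\beta V_{jr}\Lambda\psi_j+O(h^{1/2})\|m\|,\qquad\mbox{and so}\qquad M_jy_j=m_j+O(h^{1/2})\|m\| .
$$
By (\ref{eig}),
\begin{equation}\label{app}
\|\{\lambda-T(M)\}m\|\le Ch^{1/2}\|m\| .
\end{equation}

\textit{Step 4: the other scales.} Let $P_j$ be the orthogonal projection of $L_2$ onto the functions of $X_j$ supported in $\bigcup\{I_r:\ell_r\ge h\}$. For a unit vector $\phi\in\mathcal P$, the function $V_j\phi$ has supremum norm and total variation at most $C$. So $(\mathcal C_b-I)V_j\phi$ is bounded and has $L_1$ norm at most $Cb$. Rescaling gives
$$
\|(M_j-P_j)V_{jr}\phi\|^2\le Ch/\ell_r\qquad\mbox{if }\ell_r\ge h .
$$
If $\ell_r<h$, then $P_jV_{jr}=0$, and Young's inequality gives
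$$
\|(M_j-P_j)V_{jr}\phi\|^2\le Ch^{-1}\|V_{jr}\phi\|_{L_1}^2\le C\ell_r/h .
$$
These bounds have a sum over $r$ that is bounded uniformly in $h$. The space $\mathcal P$ has finite dimension, and the $V_{kr}$ have orthogonal ranges for different $r$. So (\ref{cond}) yields
\begin{equation}\label{hs}
\|(M_j-P_j)E_k\|_\HS\le C\qquad(j\ne k).
\end{equation}

Let $\mathbf E={\rm diag}(E_1,\dots,E_d)$, and put $F=\{T(M)-T(P)\}\mathbf E$ and $T_0=T(M)-F$. The blocks of $T(M)\mathbf E$ are polynomials in the operators $M_jE_k$ with $j\ne k$. The blocks of $T(P)\mathbf E$ are the same polynomials in the $P_jE_k$. So (\ref{hs}) gives $\|F\|_\HS\le C$.

The operator $T_0$ maps into the range of $\mathbf E$ and agrees with $T(P)$ there. Hence $T_0^{s+1}=T(P)^sT_0$. After the first cycle of $T(P)$, an update subtracts $P_j\sum_km_k$ from $m_j$, and so it does not increase $\|\sum_km_k\|$. It follows that $\|T(P)^s\|\le C(1+s)$. By the Neumann series, $\|(z-T_0)^{-1}\|\le C$ for $|z|\ge1+\eta$, uniformly in $h$.

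\textit{Step 5: the sample.} Let $\delta'>0$ be a small constant. By Lemma \ref{l2}, with probability tending to one,
$$
T(W\S W^\top)=(T_0+\Delta)+F,\qquad\|\Delta\|\le\delta' .
$$
If $\delta'$ is small enough, the resolvent bound of Step 4 holds for $T_0+\Delta$ with twice the constant. Lemma \ref{l3} and (\ref{app}) then show, for $\delta'$ small and $n$ large, that $T(\S)$ has an eigenvalue of modulus greater than $1+\eta$.

The tuples of constant vectors form an invariant subspace of $T(\S)$. On it the spectral radius is at most $1$, by Theorem \ref{t1}(a). The map induced on the quotient is $T(\S^*)$ acting on centred tuples. Hence $T(\S^*)$ has an eigenvalue $\lambda$ with $|\lambda|>1+\eta$.

For the last assertion, build $L$ and $U$ from $\S^*$, and take $\xi\ne0$ with $\xi^\top\{\lambda(I+L)+U\}=0$; here $\top$ is the plain transpose. If $\hat\m^{(s)}$ is the result of $s$ cycles, the numbers $z_s=\xi^\top(I+L)\hat\m^{(s)}$ satisfy
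$$
z_{s+1}=\lambda z_s+\nu^\top\Y,\qquad\nu=\sum_j\S_j^{*\top}\xi_j .
$$
For the largest $k$ with $\xi_k\ne0$, the $k$th block of the equation for $\xi$ gives $\nu=(\S_k^{*\top}-\lambda I)\xi_k$. If $p=0$, then $\S_k$ is stochastic, so $\rho(\S_k^*)\le1$ and $\nu\ne0$. Starting from $z_0=0$, the sequence $z_s$ is unbounded whenever $\nu^\top\Y\ne0$. \qed

\textbf{Proof of Theorem \ref{t3}}. Sufficiency is the theorem of BHT, and is contained in Theorem \ref{t1}. Conversely, suppose that $\rho(T(B))\le1$ for every list of matrices $B_j=\Pi_j\S^*\Pi_j^\top$. The case $d=2$ with $B_1=B_2$ gives $\rho(\S^*)\le1$. For $|z|>1$ put
$$
A_j=B_j(I-B_j)^{-1},\qquad G_j(z)=(I-B_j)(I-B_j/z)^{-1}=\{I+(1-1/z)A_j\}^{-1},
$$
and let $G(z)=G_d(z)\cdots G_1(z)$.

We first show that $z$ is not an eigenvalue of $G(z)$. Otherwise take an eigenvector $r_0$, and put $r_j=G_j(z)r_{j-1}$ and $m_j=A_jr_j$. Then $r_{j-1}-r_j=(1-1/z)m_j$. Summing and using $r_0=r_d/z$ gives $r_d=-\sum_km_k$, so $m\ne0$. It also follows that $r_j=y_j-m_j$, with $\lambda=z$ in (\ref{y}). Thus $m_j=A_j(y_j-m_j)$, that is, $m_j=B_jy_j$. So $z$ is an eigenvalue of $T(B)$, a contradiction.

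Apply this to the list repeated $N\ge2$ times. The function
$$
u_N(z)=N^{-1}\log|\det\{I-z^{-1}G(z)^N\}|
$$
is then harmonic on $|z|>1$, including infinity, where it vanishes. The $u_N$ are locally uniformly bounded above. By Harnack's inequality, a subsequence converges to a harmonic function $u$ with $u(\infty)=0$. At each finite $z$, the limit is $\sum_i\max\{0,\log|\mu_i(z)|\}$, where the $\mu_i(z)$ are the eigenvalues of $G(z)$. So $u\ge0$, and the minimum principle gives $u=0$. Hence, for every list,
\begin{equation}\label{G}
\rho(G(z))\le1\qquad(|z|>1).
\end{equation}

For a list of length one, (\ref{G}) says that every eigenvalue $\mu$ of $\S^*$ satisfies $|1-\mu|\le|1-\mu/z|$ for all $|z|>1$. Therefore $|1-\mu|\le1-|\mu|$, which means that $\mu\in[0,1]$.

It remains to prove symmetry. As $z\to1$, we have $\{I-G(z)\}/(z-1)\to\sum_jA_j$. Take $z=1+\tau w$ with ${\rm Re}\,w>0$ and let $\tau\downarrow0$. By (\ref{G}), every eigenvalue $\mu$ of $\sum_jA_j$ satisfies ${\rm Re}(w\mu)\ge0$ for all such $w$, and so $\mu$ is real.

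Let $A=\S^*(I-\S^*)^{-1}$, so that $A=HAH$. We have shown that every combination of the matrices $\Pi A\Pi^\top$ with nonnegative integer coefficients has real spectrum. The sum of all these matrices is a real multiple of $H$. Adding it repeatedly extends the conclusion to arbitrary integer coefficients.

Fix distinct indices $a,b,c$. Let $Z=\sum{\rm sgn}(\Pi)\,\Pi A\Pi^\top$, summed over the six permutations of these indices. Conjugation by a transposition of two of them changes the sign of $Z$. So $Z$ vanishes outside the off-diagonal entries of the block $\{a,b,c\}$, and it is skew-symmetric. Having real spectrum, it is zero. With $D=A-A^\top$, the equation $Z_{ab}=0$ reads
$$
D_{ab}+D_{bc}+D_{ca}=0 .
$$
This also holds trivially when the indices are not distinct. The rows and columns of $D$ sum to zero, so summing over $c$ gives $D_{ab}=0$. Thus $A$ is symmetric, and so is $\S^*=A(I+A)^{-1}$. \qed

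\section*{References}

\begin{description}
\item Ansley, C. F. and Kohn, R. (1994). Convergence of the backfitting algorithm for additive models. \textit{J. Austral. Math. Soc. Ser. A} \textbf{57} 316--329.

\item Bhatia, R. and Davis, C. (2000). A better bound on the variance. \textit{Amer. Math. Monthly} \textbf{107} 353--357.

\item Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. \textit{J. Amer. Statist. Assoc.} \textbf{80} 580--598.

\item Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models (with discussion). \textit{Ann. Statist.} \textbf{17} 453--555.

\item Lee, Y. K., Mammen, E. and Park, B. U. (2010). Backfitting and smooth backfitting for additive quantile models. \textit{Ann. Statist.} \textbf{38} 2857--2883.

\item Mammen, E., Linton, O. and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. \textit{Ann. Statist.} \textbf{27} 1443--1490.

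\item Opsomer, J. D. (2000). Asymptotic properties of backfitting estimators. \textit{J. Multivariate Anal.} \textbf{73} 166--179.

\item Opsomer, J. D. and Ruppert, D. (1997). Fitting a bivariate additive model by local polynomial regression. \textit{Ann. Statist.} \textbf{25} 186--211.

\item Simon, B. (2005). \textit{Trace Ideals and Their Applications}, 2nd ed. Amer. Math. Soc., Providence.

\item Sontag, E. D. (2006). Passivity gains and the ``secant condition'' for stability. \textit{Systems Control Lett.} \textbf{55} 177--183.

\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \textit{Found. Comput. Math.} \textbf{12} 389--434.

\item Xia, Y. (2009). A note on the backfitting estimation of additive models. \textit{Bernoulli} \textbf{15} 1148--1153.
\end{description}

\end{document}
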